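# Exact minimax estimation of time-varying parameters under smoothness and seasonal restrictions

Claude

*Autonomous unpublished manuscript*

**Summary**

We study a linear regression whose coefficients are smooth and approximately periodic, with a known period that divides the sample size $n$. The regressors are independent of the errors, $\alpha$-mixing, and have a constant second moment matrix and uniformly integrable squares. The errors have a covariance matrix of bounded norm. We obtain three results on the mean average squared error. First, if $\alpha(k)=O(k^{-1})$, we find the minimax rate uniformly in the period, the smoothness bound and the seasonal bounds. This mixing exponent cannot be lowered. Second, if $\alpha(k)=O(k^{-\nu})$ with $\nu>1$, we find the exact asymptotic minimax risk whenever the rate tends to zero more slowly than $1/n$. Third, if the errors are also independent and homoskedastic with bounded fourth moments, a data-driven estimator attains that exact risk, provided the rate lies between $(\log n)^{p+4}/n$ and $1/\log n$, where $p$ is the number of regressors.

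Keywords: Time varying coefficients, Seasonality, Minimax risk, Pinsker constant, Adaptive estimation, Strong mixing

## 1 Introduction

Regression coefficients in economic time series often drift, and they often follow the calendar as well. Both features can be described by the model

$$y_t=\beta_t^Tx_t+u_t,\qquad t=1,\dots,n, \tag{1}$$

where $x_t$ is a $p$-vector of regressors and $\beta_t$ is a deterministic path. Kernel estimation of a smooth path goes back to Robinson (1989). Later work includes Cai (2007) on local linear fits and Nishi (2026) on paths of unknown roughness.

Orbe, Ferreira and Rodríguez-Póo (2005), OFR below, add the information that the mean square of $\beta_{it}-\beta_{i(t-s)}$ is at most $\rho_i$, where $s$ is the period. They keep the number of cycles $f=n/s$ fixed and study a kernel ridge estimator with bandwidth $h$ and penalties $\lambda_i\to0$. Their Theorem 1 states that its mean average squared error is $O((h^2+\sum\lambda_i)^2+(nh)^{-1})$. This bound does not involve the $\rho_i$ and never falls below $n^{-4/5}$, the rate available with no seasonal information. It therefore does not say how much that information is worth. OFR also leave their rule for choosing the control parameters without theory.

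Other results cover parts of the problem. Hall, Reimann and Rice (2000) treat exactly periodic functions. Bardet and Doukhan (2018) treat slowly evolving periodic autoregressive coefficients with a fixed period, one season at a time. Klopp and Pensky (2015) give minimax rates for varying coefficients without a seasonal restriction. Exact and adaptive constants under smoothness alone are due to Pinsker (1980), Nussbaum (1985) and Golubev and Nussbaum (1992). For several quadratic constraints and a fixed design, Juditsky and Nemirovski (2018) construct linear estimators that are optimal up to a logarithm. For one constraint and a random design, Pathak, Wainwright and Xiao (2024) characterize the risk up to a constant through a variational problem that depends on the law of the design. To our knowledge, neither the minimax rate nor the constant was known for smoothness combined with the restriction of OFR.

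We find both, with $s$, $f$ and the bounds free to vary with $n$. Theorem 1 gives the rate for every configuration. Theorem 2 gives the constant whenever the rate is strictly between $1/n$ and $1$ in order, and shows that it depends on the regressors only through $E(x_tx_t^T)$. Theorem 3 attains the constant from the data, under stronger conditions on the errors and in a range narrower by logarithmic factors. All three assume a known period and exogenous mixing regressors. They concern a new estimator, not the kernel estimator of OFR.

Section 2 constructs the estimator. Section 3 states the minimax results, and Section 4 deals with the control parameters. Section 5 works out some particular cases. Proofs are in the Appendix.

## 2 The constrained estimator

Let $n=fs$ with $f$ and $s$ integers. Stack the coefficients in $\beta=(\beta_1^T\dots\beta_n^T)^T$, and let $\beta^{(i)}\in\mathbb R^n$ be the path of the $i$-th coefficient. Write $\Delta$ and $\Delta_s$ for differences at lags $1$ and $s$, taken within the sample. Fix $B>0$ and an integer $m_0$.

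**(A.1)** (Smoothness) For an integer $1\le m\le m_0$, we have $\|\Delta^m\beta^{(i)}\|^2\le Q_0:=L^2n^{1-2m}$ for all $i$. Also $\|\beta\|^2\le nB^2$.

**(A.2)** (Seasonality) $\|\Delta_s\beta^{(i)}\|^2\le Q_i:=n\rho_i$ for $i=1,\dots,p$.

Let $\Theta$ be the set of these paths, and put $\rho=\max_i\rho_i$. The first part of (A.1) holds if $\beta_{it}=\beta_i(t/n)$ and the $m$-th derivative of $\beta_i$ is bounded by $L$. The setting of OFR corresponds to $m=2$ with $f$ and $L$ fixed. The estimator has two stages.

*Least squares on cells.* Write $t=j+s(l-1)$, where $j\le s$ is the season and $l\le f$ is the cycle. Such a table is familiar from seasonal adjustment (Cleveland et al., 1990). We partition it into dyadic rectangles, as in Donoho (1997) and Akakpo (2012).

Cutting $(0,k]$ into $1,2,4,\dots$ equal parts gives nested partitions of $\{1,\dots,k\}$. Their numbers of nonempty pieces are $1,2,4,\dots$, capped at $k$. With $J$ pieces, each has between $k/(2J)$ and $2k/J$ elements. Let $a=(J,W)$ be the product of such a partition of the seasons into $J$ pieces and one of the cycles into $W$ pieces. It has $D_a=JW$ cells.

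Let $V_a$ be the space of paths whose coordinates are, on each cell, polynomials of degree less than $m_0$ in each of $j$ and $l$. Let $\Pi_a$ be the orthogonal projection on $V_a$. Then $\dim V_a\le qD_a$, with $q=pm_0^2$.

For a level $\tau\ge2$, let $\bar x_t,\bar y_t,\bar u_t$ be $x_t,y_t,u_t$ multiplied by $1\{|x_t|\le\tau\}$. Then $\bar y=X\beta+\bar u$, where $X$ is block diagonal with blocks $\bar x_t^T$. On a cell $c$, let $\phi(t)$ be the vector formed by an orthonormal basis of the scalar polynomials above, and put

$$G_c=\sum_{t\in c}\phi(t)\phi(t)^T\otimes\bar x_t\bar x_t^T .$$

Define $\tilde\beta_a=\Lambda_a\bar y$ as the least squares fit in $V_a$ on each cell with $G_c\ge\tau^{-1}I$, and as zero on the other cells. The matrix $\Omega_a=\Lambda_a\Lambda_a^T$ has norm at most $\tau$ and rank at most $qD_a$.

*Shrinkage.* Take a positive definite $p\times p$ matrix $\Sigma_0$ and put $\Sigma=I_n\otimes\Sigma_0$. For $Q=(Q_0,\dots,Q_p)$, call $\Gamma$ *feasible* if it is the covariance matrix of a centered random path with $E\|\Delta^m\beta^{(i)}\|^2\le Q_0$ and $E\|\Delta_s\beta^{(i)}\|^2\le Q_i$ for all $i$. Put

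$$\Psi(S,\Gamma)=tr\,(I-S)\Gamma(I-S)^T+tr\,S\Sigma S^T,\qquad \Phi(\Gamma)=\min_S\Psi(S,\Gamma)=tr\,[\Sigma-\Sigma(\Gamma+\Sigma)^{-1}\Sigma].$$

The minimum is attained by the generalized ridge smoother $\Gamma(\Gamma+\Sigma)^{-1}$. It belongs to the compact convex set $\mathcal S=\{S:0\le\Sigma^{-1/2}S\Sigma^{1/2}\le I\}$. Since $\Psi$ is continuous, convex in $S$ and affine in $\Gamma$, the minimax theorem (Sion, 1958) gives

$$\mathcal P(Q,\Sigma_0):=\sup_{\Gamma\text{ feasible}}\Phi(\Gamma)=\min_{S\in\mathcal S}\ \sup_{\Gamma\text{ feasible}}\Psi(S,\Gamma). \tag{2}$$

This convex program is of the type used by Juditsky and Nemirovski (2018). Its minimizer $S(m,Q,\Sigma_0)$ is unique by strict convexity, and its squared norm is at most the condition number of $\Sigma_0$. The function $\Phi$ is concave in $\Gamma$, and it is nondecreasing and homogeneous of degree one in $(\Gamma,\Sigma)$. Hence $\mathcal P$ is nondecreasing and homogeneous of degree one in $(Q,\Sigma_0)$.

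Our estimators have the form $S\tilde\beta_a$.

## 3 Asymptotic Results

We keep the criterion of OFR,

$$MASE(\hat\beta)=(np)^{-1}E\|\hat\beta-\beta\|^2,$$

and make the following assumptions on the data.

**(A.3)** $E(x_tx_t^T)=M$ is positive definite and does not depend on $t$. The variables $|x_t|^2$ are uniformly integrable. The sequence $\{x_t\}$ is $\alpha$-mixing with $\alpha(k)=O(k^{-\nu})$.

**(A.4)** The errors are independent of the regressors, have mean zero, and have covariance matrix at most $\sigma^2I_n$, where $\sigma>0$.

For comparison, OFR use fourth moments of the regressors, and their mixing condition implies $\alpha(k)=o(k^{-6/5})$. Our errors need not be mixing, but (A.4) bounds their serial correlation. The variance formula of OFR is the one for uncorrelated errors.

The quantities $p,m_0,B,\sigma$ and the law of the regressors are fixed, and constants may depend on them. The quantities $s,m,L,\rho_i$ may vary with $n$. Let $R_n$ be the infimum, over all estimators, of the largest $MASE$ over $\beta\in\Theta$ and over errors satisfying (A.4). All lower bounds below already hold for independent $N(0,\sigma^2)$ errors.

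With $Q$ as in (A.1) and (A.2), define $P_n=(np)^{-1}\mathcal P(Q,\sigma^2M^{-1})$. Define also $r_n=\min\{1,r^{(1)},r^{(2)},r^{(3)}\}$, where

$$\begin{aligned}
r^{(1)}&=\frac1n+\Big(\frac{L^{1/m}}{n}\Big)^{\frac{2m}{2m+1}},\\
r^{(2)}&=\frac1n+\Big(\frac{L^{1/m}}{nf}\Big)^{\frac{2m}{2m+1}}+\Big(\frac{\rho}{s^2}\Big)^{\frac13}+\Big(\frac{L^{1/m}\rho^{1/2}}{n}\Big)^{\frac{2m}{3m+1}},\\
r^{(3)}&=\frac1f+\rho^{1/3}.
\end{aligned}$$

**Theorem 1** *Under (A.1) to (A.4) with $\nu\ge1$, there is a constant $C$ such that, for all $n=fs$, $m\le m_0$, $L\ge0$ and $\rho_1,\dots,\rho_p\ge0$,*

$$r_n/C\le R_n\le Cr_n,\qquad r_n/C\le P_n\le Cr_n.$$

*The upper bound on $R_n$ is attained by $\tilde\beta_a$, for a suitable $a$ and a constant $\tau$.*

The rate $r^{(1)}$ comes from pooling adjacent dates, and $r^{(3)}$ from pooling the same season over several cycles. The rate $r^{(2)}$ comes from doing both. Its last exponent is the familiar one for a function of two variables with smoothness $m$ and $1$.

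**Theorem 2** *Under (A.1) to (A.4) with $\nu>1$, if $r_n\to0$ and $nr_n\to\infty$, then*

$$R_n=(1+o(1))P_n .$$

*This risk is attained by $S(m,Q,\sigma^2M^{-1})\tilde\beta_a$, for suitable $a$ and $\tau$.*

The constant can be made explicit when there are not too many cycles. Put $\psi(z)=(1-\sqrt z)_+^2$, $\kappa_w=4\sin^2(\pi w/2f)$ and

$$g_f(\lambda)=\frac{(m+1)(2m+1)}{2m^2f}\sum_{w=0}^{f-1}\int_0^1\psi(z^{2m}+\lambda\kappa_w)\,dz .$$

For $f\ge2$, this function decreases from $g_f(0)=1$ to $1/f$, a value it reaches at $\lambda=1/\kappa_1$. Pinsker's risk under smoothness alone, with noise variance $\bar\sigma^2$, is

$$R_n^0=\big[(2m+1)L^2\big]^{\frac1{2m+1}}\Big(\frac{m\bar\sigma^2}{\pi(m+1)n}\Big)^{\frac{2m}{2m+1}}.$$

**Corollary 1** *Assume (A.1) to (A.4) with $\nu>1$. Suppose that all $\rho_i$ equal $\rho$ and that all diagonal entries of $\sigma^2M^{-1}$ equal $\bar\sigma^2$. If $fr_n\to0$ and $nr_n/f\to\infty$, then*

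$$R_n=(1+o(1))\inf_{\lambda\ge0}\Big\{R_n^0\,g_f(\lambda)^{\frac{2m}{2m+1}}+\lambda\rho\Big\}.$$

The condition on $M$ is automatic when $p=1$.

**Corollary 2** *Under the assumptions in the first two sentences of Corollary 1, let $f\ge2$, $m$ and $L>0$ be fixed, and let $\rho/R_n^0\to\varrho\in[0,\infty]$. Then $R_n/R_n^0$ converges. The limit is $f^{-2m/(2m+1)}$ if $\varrho=0$, is less than one if $\varrho<\infty$, and is one if $\varrho=\infty$.*

In the setting of OFR, and under these conditions, seasonal information thus gives a first order gain precisely when $\rho$ is of order $n^{-4/5}$ or smaller. At best it multiplies the risk by $f^{-4/5}$.

## 4 Selection of the control parameters

We now suppose that only $s$ and $m_0$ are known. We need one more assumption.

**(A.5)** The errors are mutually independent, with variance $\sigma^2$ and uniformly bounded fourth moments.

Take $\tau=\log\log n$, with $n$ large. Let $\bar n$ be the number of dates with $|x_t|\le\tau$, and let $\hat M=n^{-1}\sum\bar x_t\bar x_t^T$. If $\bar n<n/2$, or if $\hat M$ has an eigenvalue below $1/\tau$, set $\hat\beta=0$. Otherwise proceed as follows.

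1. Let $P_a$ be the orthogonal projection on $XV_a$, and put $pen(a)=tr\,P_a+\tau^{-10}D_a$. Among the partitions with $D_a\le n/(4q+4)$, let $\hat a$ minimize
$$\frac{\|\bar y-P_a\bar y\|^2}{\bar n-pen(a)},$$
and let $\hat\sigma^2$ be the minimum value.

2. Form the grid consisting of $0$ and the integer powers of $1+1/\tau$ that lie in $[n^{-2m_0-5},n^3]$. Among the matrices $S(m',Q',\hat M^{-1})$, with $m'\le m_0$ and all entries of $Q'$ in the grid, let $\hat S$ minimize
$$\|(I-S)\tilde\beta_{\hat a}\|^2+2\hat\sigma^2\,tr\,S\Omega_{\hat a}.$$

3. Set $\hat\beta=\hat S\tilde\beta_{\hat a}$.

The penalty in the first step is only slightly above the minimal penalty of Birgé and Massart (2007). It undersmooths, so the bias of $\tilde\beta_{\hat a}$ is negligible while its dimension stays under control. The second step is the unbiased risk criterion of Mallows (1973); see also Li (1986). Selection with finitely many error moments is studied by Baraud (2000), and selection with a $\beta$-mixing design by Baraud, Comte and Viennet (2001).

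**Theorem 3** *Under (A.1) to (A.5) with $\nu>1$, if $(\log n)^{p+4}/n\le r_n\le1/\log n$, then*

$$\sup_{\beta\in\Theta}MASE(\hat\beta)\le(1+o(1))R_n .$$

Nothing is lost asymptotically by not knowing $m$, $L$, $B$, $\rho_1,\dots,\rho_p$, $\sigma$, $M$ or $\nu$.

## 5 Some particular cases

*Exact periodicity.* Let $m=2$, $\rho=0$ and $L>0$ be fixed. Then $r_n\asymp(nf)^{-4/5}+n^{-1}$, which is of smaller order than $n^{-4/5}$ as soon as $f\to\infty$.

*An evolving seasonal pattern.* Let $\beta_{it}=\varphi_i(t/s,t/n)$, where $\varphi_i$ is twice continuously differentiable and has period one in its first argument. These paths lie in a class $\Theta$ with $m=2$, $L\asymp f^2$ and $\rho\asymp f^{-2}$. For that class,

$$r_n\asymp\min\{s^{-4/5},\,n^{-4/7},\,f^{-2/3}\}.$$

The first term is the smallest when $s\ge n^{5/7}$, and the last when $s\le n^{1/7}$. In between, the rate is $n^{-4/7}$, and pooling in a single direction is not enough. For monthly data the rate is $n^{-2/3}$, whereas (A.1) alone does not even permit uniformly consistent estimation. Theorem 3 applies in all three regimes.

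*The mixing exponent.* Theorem 1 fails for every $0<\nu<1$. Take $p=1$ and independent nonnegative integers $\ell_j$, $j\in\mathbb Z$, with $\Pr(\ell_j\ge k)=k^{-1-\nu}/2$ for $k\ge1$. Put $x_t=0$ if $t$ lies in some interval $[j,j+\ell_j)$, and $x_t=1$ otherwise. Then $M=\prod_{k\ge1}(1-k^{-1-\nu}/2)>0$.

The past $(x_t)_{t\le0}$ depends only on $(\ell_j)_{j\le0}$. These intervals reach date $k$ with probability $O(k^{-\nu})$, so $\alpha(k)=O(k^{-\nu})$. On the other hand,

$$\Pr(x_1=\dots=x_n=0)\ge1-\prod_{k\ge n}(1-k^{-1-\nu}/2)\ge n^{-\nu}/C .$$

On this event the constant paths $B$ and $-B$ cannot be distinguished. Hence $R_n\ge B^2n^{-\nu}/C$, although $r_n=1/n$ when $L=0$.

## APPENDIX

Decreasing $\nu$ if necessary, we assume $\nu<2$. The letter $C$ denotes constants, $\bar C$ denotes quantities bounded by $C\tau^C$, and $\omega_\tau$ denotes deterministic quantities that tend to zero as $\tau\to\infty$. All may change from line to line, and none depends on $n,s,m,L,\rho_i$ or $\beta\in\Theta$ except through $\tau$. We write $\Sigma=I_n\otimes\sigma^2M^{-1}$ and $\mathcal P=npP_n$.

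For $v>0$ put $H(v)=(L^2/v)^{1/2m}$, $K(v)=f(\rho/v)^{1/2}$ and

$$N(v)=\min\{n,\ 1+H(v),\ (1+H(v)/f)(1+K(v)),\ s(1+K(v))\}.$$

Let $r\in[1/n,1]$ be the solution of $N(r)=nr$, and put $d=nr$. Each entry of the minimum is a sum of at most four nonincreasing monomials in $v$. Equating each monomial to $nv$ gives the terms in the definition of $r_n$. Therefore $r_n/4\le r\le r_n$. Also $N(r/z)\le zd$ for $z\ge1$, since $1/(2m)+1/2\le1$.

**Lemma 1** *(i) On every cell, $\max_t|\phi(t)|^2\le C/|c|$. The projections $\Pi_a$ commute, and $\sum_t\max_a|(\Pi_a\theta)_t|^2\le C\|\theta\|^2$ for every $\theta$.*

*(ii) For each $z\ge1$ there is a partition $a$ with $D_a\le4zd$ such that $\|\beta-\Pi_a\beta\|^2\le Cd/z$ on $\Theta$. The same bound holds in mean for any centered random path with feasible covariance.*

**Proof:** (i) On $k$ consecutive integers, a polynomial $g$ of degree less than $m_0$ satisfies $\max|g|^2\le C\|g\|^2/k$. This is trivial for bounded $k$. For large $k$ it holds because the normalized Gram matrix of the monomials $(j/k)^i$ converges to the nonsingular Hilbert matrix. Taking products gives the bound on $\phi$.

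Each $\Pi_a$ is a tensor product of projections taken from two nested families, so the $\Pi_a$ commute. By the bound on $\phi$, $|(\Pi_a\theta)_t|$ is at most $C$ times the average of $|\theta|$ over the cell of $t$. Doob's $L^2$ maximal inequality, applied once in each direction, gives the last claim.

(ii) A sequence $g$ on $k$ consecutive integers is within distance $k^m\|\Delta^mg\|$ of a polynomial of degree less than $m$. To see this, subtract the polynomial that interpolates its first $m$ values, and recover the remainder by $m$ cumulative sums, each of norm at most $k$.

Put $v=r/z$, $H=H(v)$ and $K=K(v)$. Choose the smallest available $J\ge\min(s,H/f)$ and $W\ge\min(f,K)$. The squared error of $\Pi_a$ is at most the sum of those of its two factors. The error across seasons is zero if $J=s$ or $L=0$, and otherwise is at most $p(2n/H)^{2m}Q_0\le Cnv$. The error across cycles is zero if $W=f$ or $\rho=0$, and otherwise is at most $p(2f/K)^2n\rho\le Cnv$. Moreover,

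$$D_a\le\min\{s,2(1+H/f)\}\,\min\{f,2(1+K)\}.$$

This is at most $4N(v)$, except possibly when $H<f$ and $N(v)=1+H$. In that case take instead $J=1$ and the smallest $W\ge H$, so that $D_a\le2N(v)$. The cells are then time intervals of length at most $2n/H$, on which $V_a$ contains the polynomials in $t$ of degree less than $m$. The error is again at most $Cnv$.

The error bounds are linear in the squared differences, so they also hold in mean. •

**Lemma 2** *Let $\zeta_t$ be centered functions of $x_t$ with $|\zeta_t|\le w_t$, for constants $w_t$. For any finite set $c$ of dates,*

$$E\Big(\sum_{t\in c}\zeta_t\Big)^4\le C|c|^{2-\nu}\Big(\sum_{t\in c}w_t^2\Big)^2 .$$

**Proof:** We use the inequality $|cov(U,U')|\le4\alpha(k)\|U\|_\infty\|U'\|_\infty$ for variables separated by $k$ dates (Ibragimov, 1962). For $t_1\le\dots\le t_4$, split off the first or the last factor and take the geometric mean of the two bounds. This gives

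$$|E\zeta_{t_1}\cdots\zeta_{t_4}|\le Cw_{t_1}\cdots w_{t_4}(1+t_2-t_1)^{-\nu/2}(1+t_4-t_3)^{-\nu/2}.$$

The fourth moment is thus at most $C\big(\sum_{t,t'\in c}w_tw_{t'}(1+|t-t'|)^{-\nu/2}\big)^2$. The matrix of this quadratic form has row sums at most $C|c|^{1-\nu/2}$. •

Call a cell *good* if $\|G_c-EG_c\|\le1/\tau$, and *bad* otherwise. Let $\chi_a$ be the coordinate projection of $\mathbb R^{np}$ on the bad cells of $a$. Put $\mu_a=\Lambda_aX\beta$.

**Lemma 3** *The following hold for all $\tau$ above a constant $\tau_0$.*

*(i) A good cell has $G_c\ge(1-\omega_\tau)I\otimes M\ge c_0I\ge\tau^{-1}I$, where $c_0>0$ is a constant. A cell of $a$ is bad with probability at most $\bar C(D_a/n)^\nu$.*

*(ii) For every $\theta\in V_a$ and every matrix $S$,*

$$\|\mu_a-\beta\|^2\le C\tau^3\|\beta-\theta\|^2+2\|\chi_a\theta\|^2, \tag{3}$$

$$\sigma^2\,tr\,S\Omega_aS^T\le(1+\omega_\tau)\,tr\,S\Sigma S^T+C\tau\|S\|^2\,tr\,\chi_a . \tag{4}$$

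*(iii) If $e$ is deterministic and orthogonal to $V_a$, then $\|P_aXe\|^2\le\omega_\tau\|e\|^2+Y$, where $Y\ge0$ is a function of the regressors with $EY\le\bar C(D_a/n)^\nu\|e\|^2$.*

**Proof:** (i) By uniform integrability, $M_t=E\bar x_t\bar x_t^T$ satisfies $\sup_t\|M_t-M\|\le\omega_\tau$. This gives the first claim. Apply Lemma 2 to each entry of $G_c-EG_c$, with $w_t=C\tau^2/|c|$. Markov's inequality and $|c|\ge n/(4D_a)$ give the second.

(ii) Write $\mu_a-\beta=(\Lambda_aX-I)(\beta-\theta)+(\Lambda_aX\theta-\theta)$, and note that $\|\Lambda_aX\|^2\le\tau^3$. The last term equals $-\theta$ on the cells where the fit was set to zero, all of which are bad, and vanishes elsewhere. This proves (3).

In the basis $\phi$, the block of $\Omega_a$ on a good cell is $G_c^{-1}$. Since $\Pi_a$ commutes with $\Sigma$, we get $\sigma^2\Omega_a\le(1+\omega_\tau)\Sigma+\sigma^2\tau\chi_a$. This proves (4).

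(iii) Let $e_c$ be the restriction of $e$ to $c$, and put $\xi_c=\sum_{t\in c}\phi(t)\otimes\bar x_t\bar x_t^Te_t$. A good cell contributes $\xi_c^TG_c^{-1}\xi_c\le|\xi_c|^2/c_0$ to $\|P_aXe\|^2$. A bad cell contributes at most $\tau^2\|e_c\|^2$.

By orthogonality, $E\xi_c=\sum_{t\in c}\phi(t)\otimes(M_t-M)e_t$. Its norm is at most $\omega_\tau\|e_c\|$, by Bessel's inequality. Lemma 2 with $w_t=C\tau^2|c|^{-1/2}|e_t|$ gives $E|\xi_c-E\xi_c|^4\le\bar C|c|^{-\nu}\|e_c\|^4$.

Sum over the cells, and use (i) and Minkowski's inequality. We obtain $\|P_aXe\|^2\le\omega_\tau\|e\|^2+Y'$, with $EY'^2\le\bar C(D_a/n)^\nu\|e\|^4$. For $e\ne0$, conclude with $Y'\le\|e\|^2/\tau+\tau Y'^2/\|e\|^2$. •

**Lemma 4** *There are a constant $\eta_0>0$ and a subspace $\mathcal F\subset\mathbb R^{np}$ of dimension $\lceil d/9\rceil$ such that every $\beta\in\mathcal F$ with $\|\beta\|^2\le\eta_0d$ belongs to $\Theta$.*

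**Proof:** Put $H=H(r)$ and $K=K(r)$. Consider the frequencies $k=jf+w$, where $j$ and $w$ are integers with

$$0\le j<s,\quad j\le H/(2f),\qquad 0\le w<f,\quad w\le\min(K,H/2).$$

They are distinct modulo $n$, and their number is at least

$$\tfrac19\min\{s,1+H/f\}\,\min\{f,1+K,1+H\}\ge N(r)/9=d/9 .$$

The real and imaginary parts of the sequences $e^{2\pi\mathrm ikt/n}$ span a space of at least that dimension. For these frequencies,

$$|1-e^{2\pi\mathrm ik/n}|\le2\pi H/n,\qquad |1-e^{2\pi\mathrm iks/n}|=|1-e^{2\pi\mathrm iw/f}|\le2\pi K/f .$$

The norm of a cyclic difference dominates that of the difference within the sample. So a sequence $g$ in this space with $\|g\|^2\le\eta_0nr$ satisfies $\|\Delta^mg\|^2\le(2\pi)^{2m}\eta_0Q_0$ and $\|\Delta_sg\|^2\le4\pi^2\eta_0n\rho$.

Use $g$ as the path of a coefficient with $\rho_i=\rho$, and set the other coefficients to zero. Since $r\le1$, it suffices to take $\eta_0=\min\{B^2,(2\pi)^{-2m_0}\}$. •

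**Proof of Theorem 1:** Take $\tau=\tau_0$ and the partition of Lemma 1 with $z=1$. By (3) with $\theta=\Pi_a\beta$, Lemma 3(i) and (A.4),

$$E\|\tilde\beta_a-\beta\|^2\le Cd+C(D_a/n)\,nB^2+\sigma^2\tau qD_a\le Cd .$$

Taking $S=\Pi_a$ in (2) gives $\mathcal P\le Cd$.

For the lower bounds, let $e_1,\dots,e_k$ be an orthonormal basis of $\mathcal F$, so that $k\le2d$. For a small constant $\eta$, all the points $\sum\pm\eta e_j$ belong to $\Theta$. With Gaussian errors, the Kullback divergence between the laws of the data at adjacent points is at most $2\eta^2\|M\|/\sigma^2\le1/2$. Their total variation distance is therefore at most $1/2$. In this situation Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that every estimator has maximal squared risk at least $k\eta^2/4$.

Finally, the uniform law on these points has the feasible covariance $\Gamma=\eta^2\sum e_je_j^T$. Since $\Sigma\ge I/C$, we have $\Phi(\Gamma)\ge k/C$. •

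**Proof of Theorem 2:** *Upper bound.* Take $\tau=\log(1/r)$, the partition of Lemma 1 with $z=\tau^6$, and $S=S(m,Q,\sigma^2M^{-1})$. Then $\|S\|\le C$. For $\beta\in\Theta$ the matrix $\beta\beta^T$ is feasible, so $\|(I-S)\beta\|^2+tr\,S\Sigma S^T\le\mathcal P$. Lemma 3 gives

$$E\|\mu_a-\beta\|^2\le Cd\tau^{-3}+\bar Cnr^\nu=o(d),\qquad \tau E\,tr\,\chi_a\le\bar Cnr^\nu=o(d).$$

Given the regressors, the risk of $S\tilde\beta_a$ is at most

$$\big(\|(I-S)\beta\|+C\|\mu_a-\beta\|\big)^2+\sigma^2\,tr\,S\Omega_aS^T .$$

By (4) and $\mathcal P\asymp d$, its expectation is at most $(1+o(1))\mathcal P$.

*Lower bound.* We follow Pinsker's method of a Gaussian prior that nearly lives on $\Theta$. Fix $\eta\in(0,1)$, and choose a feasible $\Gamma$ with $\Phi(\Gamma)\ge(1-\eta)\mathcal P$. Put $\Gamma_1=(\Gamma^{-1}+\eta\Sigma^{-1})^{-1}$, defined by continuity if $\Gamma$ is singular. Since $\Phi(\Gamma)=tr(\Gamma^{-1}+\Sigma^{-1})^{-1}$,

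$$\Gamma_1\le\Gamma,\qquad tr\,\Gamma_1\le\mathcal P/\eta,\qquad\Phi(\Gamma_1)\ge\Phi(\Gamma)/(1+\eta).$$

Let $\Theta'$ be defined by the $2p$ difference constraints together with $\|\beta\|^2\le\mathcal P/\eta$. For large $n$ we have $\Theta'\subset\Theta$, because $\mathcal P=o(n)$. The constraints with bound zero hold on the range of $\Gamma_1$. Write the others as $\beta^TA_j\beta\le1$, so that $tr\,A_j\Gamma_1\le1$.

Let $F$ be the spectral projection of $\sum_j\Gamma_1^{1/2}A_j\Gamma_1^{1/2}$ on its eigenvalues not exceeding $\eta^6$. Then $I-F$ has rank at most $(2p+1)\eta^{-6}$. Put $\Gamma_2=(1-\eta)\Gamma_1^{1/2}F\Gamma_1^{1/2}$. A change of rank $k$ in $\Gamma$ changes $\Sigma(\Gamma+\Sigma)^{-1}\Sigma$ by a matrix of rank at most $k$ and norm at most $\|\Sigma\|$. Together with concavity, this gives

$$\Phi(\Gamma_2)\ge(1-\eta)\Phi(\Gamma_1)-C\eta^{-6}.$$

Let $\beta\sim N(0,\Gamma_2)$. Each $\beta^TA_j\beta$ has mean at most $1-\eta$ and variance at most $2\eta^6$. Hence $\Pr(\beta\notin\Theta')\le C\eta^4$. Projecting an estimator on the ball $\|b\|^2\le\mathcal P/\eta$ does not increase its risk on $\Theta'$. For the projected estimator, $E\|\beta\|^4\le3(\mathcal P/\eta)^2$ and the Cauchy–Schwarz inequality give

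$$E\|\hat\beta-\beta\|^21\{\beta\notin\Theta'\}\le C\eta\mathcal P .$$

With Gaussian errors and $\mathcal G=diag(x_tx_t^T)$, the Bayes risk is

$$E\,tr\,\Gamma_2^{1/2}\big(I+\sigma^{-2}\Gamma_2^{1/2}\mathcal G\,\Gamma_2^{1/2}\big)^{-1}\Gamma_2^{1/2}\ge\Phi(\Gamma_2).$$

The inequality follows from the convexity of the matrix inverse and $\sigma^{-2}E\mathcal G=\Sigma^{-1}$. Therefore $npR_n\ge(1-C\eta)\mathcal P-C\eta^{-6}$. Let $n\to\infty$, so that $\mathcal P\to\infty$, and then let $\eta\to0$. •

**Proof of Corollary 1:** Let $\mathcal P_1$ be the value of (2) for one coefficient with noise variance $\bar\sigma^2$. Smoothers $S\otimes I_p$ show that $\mathcal P\le p\mathcal P_1$. Covariances $\Gamma\otimes\sigma^2M^{-1}/\bar\sigma^2$ show the reverse inequality. So $P_n=\mathcal P_1/n$.

In the scalar problem, for any $A\ge0$,

$$\sup_{\Gamma\ge0}\{\Phi(\Gamma)-tr\,A\Gamma\}=\bar\sigma^2\,tr\,\psi(A).$$

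The upper bound comes from $S=(I-A^{1/2})_+$, which satisfies $(I-S)^2\le A$. Equality comes from $\Gamma=\bar\sigma^2(A^{-1/2}-I)_+$, with a limit on the kernel of $A$. Lagrange duality now gives

$$\mathcal P_1=\inf_{\lambda_0,\lambda\ge0}\Big\{\bar\sigma^2\,tr\,\psi\big(\lambda_0(\Delta^m)^T\Delta^m+\lambda\Delta_s^T\Delta_s\big)+\lambda_0Q_0+\lambda n\rho\Big\}. \tag{5}$$

Here $Q_0>0$ because $nr\to\infty$, so Slater's condition holds if $\rho>0$. Both sides of (5) are continuous as $\rho\downarrow0$ with $n$ fixed. The right side is an infimum of nondecreasing affine functions of $\rho$. For the left side, a feasible path is within mean squared distance $f^2n\rho$ of its seasonal means, so one may apply the smoother that is optimal for $\rho=0$. Thus (5) also holds for $\rho=0$.

Replace $\Delta^m$ by the cyclic $m$-th difference within each cycle. This removes a positive semidefinite matrix of rank at most $mf$ and adds another. Since $\psi$ is monotone with values in $[0,1]$, interlacing shows that the trace changes by $O(f)$.

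The new matrix is a Kronecker sum with eigenvalues $\lambda_0(2\sin(\pi j/s))^{2m}+\lambda\kappa_w$, for $0\le j<s$ and $0\le w<f$. Replacing each sum over $j$ by an integral costs another $O(f)$ in total. Hence

$$P_n=\inf_{\lambda_0,\lambda\ge0}\Big\{\frac{\bar\sigma^2}{\pi f}\sum_w\int_0^\pi\psi\big(\lambda_0(2\sin(z/2))^{2m}+\lambda\kappa_w\big)dz+\lambda_0L^2n^{-2m}+\lambda\rho\Big\}+O(f/n),$$

and $f/n=o(r)$. Compare this objective with the one obtained by using $\int_0^\infty\psi(\lambda_0z^{2m}+\lambda\kappa_w)\,dz$. A change of variable shows that their ratio tends to one as $\lambda_0\to\infty$, uniformly in the other quantities. For bounded $\lambda_0$, the term $w=0$ makes both at least $1/(Cf)$, which is of larger order than $r\asymp P_n$. The two infima are therefore asymptotically equivalent.

With $\lambda_0=(nh)^{2m}$, the second objective is

$$\frac{2m^2\bar\sigma^2g_f(\lambda)}{\pi(m+1)(2m+1)nh}+L^2h^{2m}+\lambda\rho .$$

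Minimizing over $h$ and applying Theorem 2 gives the result. •

**Proof of Corollary 2:** Here $r_n\asymp n^{-2m/(2m+1)}$, so Corollary 1 applies. The function $g_f$ is continuous, and it is constant for $\lambda\ge1/\kappa_1$. The limit is therefore one if $\varrho=\infty$, and otherwise it is

$$\min_{\lambda\ge0}\{g_f(\lambda)^{2m/(2m+1)}+\lambda\varrho\}.$$

For $\varrho=0$ this equals $f^{-2m/(2m+1)}$. The function $\psi$ is convex, and $\int_0^1\psi'(z^{2m})\,dz=-\int_0^1(z^{-m}-1)\,dz=-\infty$. Hence $g_f'(0+)=-\infty$, and the minimum is less than one for every finite $\varrho$. •

**Proof of Theorem 3:** Let $\mathcal E=\{\bar n\ge n/2,\ \|\hat M-E\hat M\|\le1/\tau\}$. Lemma 2 gives $\Pr(\mathcal E^c)\le\bar Cn^{-\nu}$. We always have $\|\hat\beta\|\le\bar C\|\bar y\|$, so the risk given the regressors is at most $\bar Cn$. Thus $\mathcal E^c$ contributes $o(1)$ to $E\|\hat\beta-\beta\|^2$.

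From now on we work on $\mathcal E$, with $n$ large. There $\|\hat M-M\|\le\omega_\tau$, and all candidate smoothers have norm at most $C$. Call a nonnegative variable *negligible* if its expectation on $\mathcal E$ is at most $\bar Cd(\log n)^{-\delta}$ for a fixed $\delta>0$. This property survives multiplication by $\bar C$, and it implies that the expectation is $o(d)$.

Let $a^*$ be the partition of Lemma 1 with $z=\tau^6$. We use the subscript $*$ for it and put $\theta=\Pi_*\beta$. Then

$$D_*\le4\tau^6d,\qquad\|\beta-\theta\|^2\le Cd\tau^{-6}.$$

Since $r\le1/\log n$, this partition is among the candidates.

*Step 1: fluctuations.* By (A.5), $var(g^Tu+u^TAu)\le C(\|g\|^2+tr\,AA^T)$ for any fixed $g$ and $A$. Put

$$b_a=\|(I-P_a)X\beta\|^2,\qquad Z=\|\bar u\|^2-\bar n\sigma^2,\qquad F_a=\|\bar y-P_a\bar y\|^2-\|\bar u\|^2+\sigma^2pen(a).$$

Given the regressors, $EZ^2\le Cn$. The variable $F_a$ has mean $\bar F_a=b_a+\sigma^2\tau^{-10}D_a$ and variance at most $C(b_a+D_a)\le\bar C\bar F_a$.

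For a candidate smoother $S$, put

$$\mathcal L_a(S)=\|S\tilde\beta_a-\mu_a\|^2,\qquad U_a(S)=\|(I-S)\tilde\beta_a\|^2+2\sigma^2\,tr\,S\Omega_a-\sigma^2\,tr\,\Omega_a .$$

Both have conditional mean

$$\mathcal R_a(S)=\|(I-S)\mu_a\|^2+\sigma^2\,tr\,S\Omega_aS^T$$

and conditional variance at most $\bar C(\mathcal R_a(S)+D_a)$. Define

$$T=\frac{Z^2}n+\sum_a\frac{(F_a-\bar F_a)^2}{\bar F_a}+\sum_{a,S}\frac{(\mathcal L_a(S)-\mathcal R_a(S))^2+(U_a(S)-\mathcal R_a(S))^2}{\mathcal R_a(S)+D_a}.$$

There are at most $C(\log n)^2$ partitions and $C(\tau\log n)^{p+1}$ smoothers. Therefore

$$E(T\mid x)\le\bar C(\log n)^{p+3}, \tag{6}$$

and $T$ is negligible.

*Step 2: the selected partition.* Put $n_a=\bar n-pen(a)\in[n/4,n]$. The criterion that defines $\hat a$ equals $\sigma^2+(F_a+Z)/n_a$. Compare $\hat a$ with $a^*$, using $|Z|\le\sqrt{nT}$ and $D_a\le n$:

$$F_{\hat a}\le4|F_*|+C|Z|(D_{\hat a}+D_*)/n\le4|F_*|+C\sqrt{T(D_{\hat a}+D_*)} .$$

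We have $|F_a-\bar F_a|\le(\bar F_a+T)/2$ and $D_a\le\bar C\bar F_a$. Also $\bar F_*\le\tau^2\|\beta-\theta\|^2+\sigma^2\tau^{-10}D_*\le Cd\tau^{-4}$. It follows that

$$\bar F_{\hat a}\le Cd\tau^{-4}+\bar CT,\qquad D_{\hat a}\le\bar C(d+T). \tag{7}$$

By (6) and (7), $rD_{\hat a}$ and $\sqrt{TD_{\hat a}}$ are negligible. Hence so is

$$|\hat\sigma^2-\sigma^2|D_{\hat a}\le4(|F_{\hat a}|+|Z|)D_{\hat a}/n\le CrD_{\hat a}+\bar CT+C\sqrt{TD_{\hat a}} . \tag{8}$$

*Step 3: design errors at the selected partition.* Let $Y_a\ge0$ be functions of the regressors with $EY_a\le\bar Cn(D_a/n)^\nu$. We claim that $Y_{\hat a}$ is negligible.

For every $\gamma>0$, the sum $\sum_a(D_a/n)^\gamma$ is bounded by a constant, being dominated by a product of two geometric series. By (7), there is a threshold $\bar D=\bar Cd$ such that $\hat a=a$ and $D_a>\bar D$ together imply $T\ge D_a/\bar C$.

The partitions below the threshold contribute at most

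$$\sum_{D_a\le\bar D}EY_a\le\bar C\bar D(\bar D/n)^{(\nu-1)/2}\sum_a(D_a/n)^{(\nu-1)/2}\le\bar Cd\,r^{(\nu-1)/2}.$$

Above the threshold, (6) gives $\Pr(\hat a=a\mid x)\le\bar C(\log n)^{p+3}/D_a$ for every value of the regressors in $\mathcal E$. These partitions therefore contribute at most

$$\bar C(\log n)^{p+3}\sum_a(D_a/n)^{\nu-1}\le\bar C(\log n)^{p+3}.$$

This proves the claim. By Lemma 3(i), it applies to $tr\,\chi_a$ and to $\|\chi_a\Pi_a\theta\|^2$.

*Step 4: the bias of the first stage.* Put $e_a=\theta-\Pi_a\theta$. It is orthogonal to $V_a$ and satisfies $\|e_a\|^2\le nB^2$. Because the projections commute, it also belongs to $V_*$. Lemma 3(i) for the partition $a^*$ gives

$$c_0\|e_a\|^2\le\|Xe_a\|^2+c_0\|\chi_*e_a\|^2 .$$

Lemma 3(iii) for the partition $a$ gives

$$\|Xe_a\|^2=\|(I-P_a)X\theta\|^2+\|P_aXe_a\|^2\le2b_a+2\tau^2\|\beta-\theta\|^2+\omega_\tau\|e_a\|^2+Y_a,$$

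with $Y_a$ as in Step 3. By Lemma 3(i) and the maximal inequality of Lemma 1,

$$E\max_a\|\chi_*e_a\|^2\le\bar C(D_*/n)^\nu\|\theta\|^2\le\bar Cd\,r^{\nu-1},$$

so this maximum is negligible. Absorbing $\omega_\tau\|e_a\|^2$ and using (7), we find that $\|e_{\hat a}\|^2$ is at most $Cd\tau^{-4}$ plus a negligible term. Now apply (3) to the element $\Pi_{\hat a}\theta$ of $V_{\hat a}$, noting that $\beta-\Pi_{\hat a}\theta=(\beta-\theta)+e_{\hat a}$. This yields

$$E\,1_{\mathcal E}\|\mu_{\hat a}-\beta\|^2\le Cd/\tau+o(d)=o(d). \tag{9}$$

*Step 5: a good candidate smoother.* Since $\|\beta\|^2\le nB^2$, we may replace each $Q_j$ by $\min(Q_j,n^2)$. From $2\le d\le1+H(r)$ we get $L^2\ge r\ge1/n$, so $Q_0\ge n^{-2m}$.

For each $i\ge1$ with $Q_i<n^{-2m_0-4}$, replace $Q_i$ by zero and $\beta^{(i)}$ by its seasonal means. This moves the path by at most $fQ_i^{1/2}\le n^{-m_0-1}$. The resulting $\beta'$ satisfies the difference constraints once $Q_0$ is multiplied by $(1+2^m/n)^2$.

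Divide these bounds by $\sigma^2$ and round them up to the grid. Call the result $Q'$, and put $S^\circ=S(m,Q',\hat M^{-1})$. Then $\beta'\beta'^T/\sigma^2$ is feasible for $Q'$, and $\sigma^2Q'\le(1+o(1))Q$ for the original $Q$. By the monotonicity and homogeneity of (2), on $\mathcal E$,

$$\|(I-S^\circ)\beta\|^2+tr\,S^\circ\Sigma S^{\circ T}\le(1+o(1))\,\sigma^2\mathcal P(Q',\hat M^{-1})+o(1)\le(1+o(1))\mathcal P .$$

Together with (4), Step 3 and (9), this gives

$$E\,1_{\mathcal E}\mathcal R_{\hat a}(S^\circ)\le(1+o(1))\mathcal P . \tag{10}$$

*Step 6: the selected smoother.* Up to a term that does not depend on $S$, the criterion defining $\hat S$ equals $U_{\hat a}(S)+2(\hat\sigma^2-\sigma^2)\,tr\,S\Omega_{\hat a}$. Since $|tr\,S\Omega_{\hat a}|\le\bar CD_{\hat a}$, the second term is negligible uniformly in $S$, by (8).

By the definition of $T$, both $\mathcal L_{\hat a}(S)$ and $U_{\hat a}(S)$ differ from $\mathcal R_{\hat a}(S)$ by at most

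$$\mathcal R_{\hat a}(S)/\tau+\tau T+\sqrt{TD_{\hat a}} .$$

Hence $\mathcal L_{\hat a}(\hat S)$ is at most $(1+C/\tau)\mathcal R_{\hat a}(S^\circ)$ plus a negligible term. Finally,

$$\|\hat\beta-\beta\|\le\mathcal L_{\hat a}(\hat S)^{1/2}+\|\mu_{\hat a}-\beta\| .$$

By (9) and (10), $E\|\hat\beta-\beta\|^2\le(1+o(1))\mathcal P$ uniformly on $\Theta$. Theorem 2 completes the proof. •
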